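# A Causal Relay Can Double the Degrees of Freedom: Bounds for the Interference Relay Channel with Correlated Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian interference channel with one single-antenna, strictly causal, in-band relay is considered. For independent noises, a genie-aided bound of Chaaban and Sezgin limits the two-user sum-rate to $\frac12\log P+O(1)$. We determine how far this bound extends to correlated noises. For two users and all gains outside a few explicit hypersurfaces, the sum degrees of freedom (DoF) is $1$, $3/2$ or $2$, according as the relay's noise is fully correlated with that of neither, one or both receivers. For the same gains, we find the generalized DoF region when the correlations approach one at arbitrary polynomial rates. For $K$ users and almost all gains, we find the DoF region for every fixed noise covariance. The sum DoF is $(K+M)/2$, where $M$ is the number of receivers whose noise is fully correlated with the relay's. Neither feedback nor extra relay power is used.

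## I. Introduction

A relay can raise the capacity of a wireless link [2]. In an interference network, its effect at high power is usually small. Cadambe and Jafar [3] showed that strictly causal relays do not increase the degrees of freedom (DoF) of a generic fully connected network with independent noises.

For the two-user interference channel with a full-duplex relay (IC-FDR), Chaaban and Sezgin [1] made this quantitative with a closed-form sum-rate bound of the form $\frac12\log P+O(1)$. The generalized DoF (GDoF) of the symmetric IC-FDR with independent noises was later found in [4], [5]. With fixed gains, more DoF are available if the relay has much more power than the sources [6], acts without delay [7], or knows all messages in advance [8], or if the traffic is bursty [9]. Even a relay that knows all messages yields only $2K/3$ DoF for $K\ge3$ users with generic time-varying gains [8].

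The genie of [1] reveals a combination of the relay's noise and a receiver's noise. Its cost therefore depends on their joint law, and these noises are correlated whenever the nodes hear a common external interferer. Such correlation has been studied for a single source-destination pair in [10], [11]. The closest earlier work is that of Gastpar, Lapidoth, Steinberg and Wigger [12]. With fully correlated noises and noiseless *feedback to the transmitters*, they obtain $2$ DoF in the two-user interference channel and $K$ DoF in the broadcast channel. For the two-user broadcast channel, they also let the correlation vary with $P$.

In this paper there is no feedback, and the relay knows no message. Let $\rho_j$ be the correlation between the noises of the relay and of receiver $j$, and let $1-\rho_j^2=P^{-\theta_j+o(1)}$. We prove the following.

- For two users with $\theta_1\le\theta_2$, and all nonzero gains satisfying the explicit conditions (16), the GDoF region is
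$$0\le d_1,d_2\le1,\qquad d_1+d_2\le1+\theta_2,\qquad 2d_1+d_2\le2+2\theta_1 .$$
- For $K$ users with algebraically independent gains, every user $j$ can simultaneously achieve $\frac12(1+\min\{\theta_j,1\})$. The resulting sum is optimal for equal exponents and is always within $1/2$ of optimal. For a fixed covariance we obtain the whole DoF region.
- The two-user bound $\frac12\log P+O(1)$ survives whenever $|\rho_1|,|\rho_2|<1$, at an additive cost of $\frac12\log\frac1{1-\max_j\rho_j^2}$. Under (16), this cost is unavoidable to first order at high power.

The transmit strategy places part of each codeword *below* the noise floor. It uses signal levels as in [13] and constellations of the kind used in real interference alignment [14], [15]. The relay forwards low-order digits of its observation, an idea used with out-of-band relays in [11], [16]. Here those digits must combine linearly with the sources' signals over the air. We build a suitable quantizer from Ruzsa's covering argument [17]. For $K$ users we also use the relabeling of gains from [18] and the pairing of channels from [19].

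Logarithms are to base $2$, $C(x)=\frac12\log(1+x)$, and $x^n=(x(1),\dots,x(n))$. We identify a sequence with the series $\sum_kx(k)D^{k-1}$, so that $D$ is the unit delay.

## II. Model

There are $K\ge2$ sources with independent uniform messages $m_1,\dots,m_K$, and receiver $j$ wants $m_j$. At time $k$,
$$
\begin{aligned}
y_j(k)&=\sum_{i=1}^Kh_{ij}x_i(k)+h_{rj}x_r(k)+z_j(k),\\
y_r(k)&=\sum_{i=1}^Kh_{ir}x_i(k)+z_r(k).
\end{aligned}\tag{1}
$$
All gains are fixed nonzero reals known to all nodes. The input $x_i^n$ is a function of $m_i$, and $x_r(k)$ is a function of $y_r^{k-1}$. Each source and the relay have average power at most $P$. The capacity region $\mathcal C$ and the sum capacity $C_\Sigma$ are defined as usual.

The noise vector is jointly Gaussian with standard normal entries, i.i.d. in time, and independent of the messages. Put
$$\rho_j=\mathbb E[z_jz_r],\qquad \sigma_j^2=1-\rho_j^2 .$$
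By negating $y_j$ and its gains if necessary, we assume $\rho_j\ge0$. All conditions on the gains refer to this normalization. We write
$$g_{ij}=h_{ij}-h_{ir}.$$

The error probability of receiver $j$ depends on the noise only through the law of $(z_j,z_r)$. We may therefore assume that
$$z_j=\rho_jz_r+\sigma_jw_j,\tag{2}$$
where $z_r,w_1,\dots,w_K$ are independent standard normal variables.

The correlations may depend on $P$, provided that the limits
$$\theta_j=\lim_{P\to\infty}\frac{-\log\sigma_j^2}{\log P}\in[0,\infty]\tag{3}$$
exist. For example, $\theta_j=\theta$ if the noises of the relay and receiver $j$ contain a common Gaussian interferer that is $P^\theta$ times stronger than their thermal noise.

The GDoF region $\mathcal D$ is the closure of the set of limits of $(R_1,\dots,R_K)/(\frac12\log P)$, taken over achievable rates as $P\to\infty$. It is convex by time sharing. Its largest coordinate sum is denoted $d_\Sigma$.

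For a fixed covariance, $\mathcal D$ is the ordinary DoF region. In that case $\theta_j=\infty$ if $\rho_j=1$, and $\theta_j=0$ otherwise.

## III. Known Upper Bounds

The bound that we wish to extend is the following.

**Lemma 1** ([1, Theorem 1 and Corollary 4]). *For $K=2$, positive gains and independent noises, $R_1+R_2\le\bar R_{S1}$, where*
$$
\begin{aligned}
\bar R_{S1}={}&C\Big(P\Big(h_{r1}+\sqrt{h_{11}^2+h_{21}^2}\Big)^2\Big)\\
&+C\Big(\frac{h_{22}^2P}{1+\max\{h_{21}^2,h_{2r}^2\}P}\Big)+C\Big(\frac{h_{2r}^2}{h_{21}^2}\Big).
\end{aligned}\tag{4}
$$

The model in [1] specifies only the marginal law of each noise, but the proof uses independence. A first example shows that this assumption cannot be dropped. It adapts the successive noise cancellation scheme of [12], with the relay retransmitting the noise.

**Lemma 2.** *Suppose that all $\rho_j=1$, that the $h_{rj}$ are distinct, and that all $g_{jj}\ne0$. Then the rates $R_j=\max\{0,\frac12\log(h_{rj}^2P)\}$ are simultaneously achievable.*

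*Proof.* In a block of length $n>K$, the relay and the sources send
$$x_r=\gamma Dy_r,\qquad x_i=u_i\prod_{l\ne i}(1+\gamma h_{rl}D).$$
Here $0<\gamma^2<P$, and $u_i$ is a single Gaussian code symbol. Its variance is chosen small enough to meet all power constraints, and does not depend on $n$.

Since $z_j=z_r$,
$$y_j=(1+\gamma h_{rj}D)y_r+\sum_ig_{ij}x_i.$$
Receiver $j$ divides by $1+\gamma h_{rj}D$. Every interfering term then becomes a polynomial of degree less than $K$. The $n$th sample is therefore
$$z_r(n)+u_j\,g_{jj}(-\gamma h_{rj})^{n-1}\prod_{l\ne j}\Big(1-\frac{h_{rl}}{h_{rj}}\Big).$$
Coding across blocks gives the rate $\frac1nC\big(c_j(\gamma h_{rj})^{2n-2}\big)$, with $c_j>0$ independent of $n$. Let $n\to\infty$ and then $\gamma^2\to P$. ∎

Consider the channel of [1, Fig. 4], with $h_{11}=h_{22}=h_{r2}=1$, $h_{12}=h_{r1}=2$, $h_{21}^2=5$, $h_{1r}^2=h_{2r}^2=10$ and $P=20$ dB. Here $\bar R_{S1}<6.34$ bits. With identical noises, Lemma 2 achieves $\log200>7.64$ bits.

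This scheme amplifies any mismatch between the noises exponentially in $n$. Partial correlation requires a different scheme, which is given in Section V.

## IV. New Upper Bounds

We state the bounds for users $1$ and $2$. By relabeling, they hold for every ordered pair of users. Define
$$G=\Big(|h_{r1}|+\sum_i|h_{i1}|\Big)^2,\qquad\kappa=\frac{h_{r2}}{h_{r1}},$$
$$\Lambda(s)=\frac1{h_{21}^2}\left(h_{2r}^2+\frac{(h_{21}-\rho_1h_{2r})^2}{\sigma_1^2}+\frac{(h_{22}-\rho_2h_{2r})^2}{s}\right).$$

**Theorem 1.** *Achievable rates satisfy $R_1\le C(GP)$. If $\sigma_1,\sigma_2>0$, then*
$$R_1+R_2\le C(GP)+\tfrac12\log\Lambda(\sigma_2^2).\tag{5}$$
*If $\sigma_1>0$, then for every $\sigma_2\ge0$,*
$$2R_1+R_2\le2C(GP)+\tfrac12\log\Lambda(\sigma_1^2+\sigma_2^2)+C\Big(\frac{(1+|\kappa|)^2}{\sigma_1^2}\Big).\tag{6}$$

*Proof.* Let $m$ denote all messages, and let $\bar m$ denote all messages except $m_2$. The inputs at time $k$ are functions of $m$ and the earlier noises. Using the chain rule and conditioning on those noises gives
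$$h(Y_j^n|m)\ge\tfrac n2\log2\pi e.$$
Define $n\Delta=h(Y_1^n|\bar m)-\frac n2\log2\pi e$, so that $\Delta\ge0$. The output $Y_1$ has average power at most $1+GP$. By Fano's inequality, with $\epsilon_n\to0$,
$$R_1-\epsilon_n\le\tfrac1nI(\bar m;Y_1^n)\le C(GP)-\Delta.\tag{7}$$
This proves the first claim.

Now let $\sigma_1>0$, and take $s>0$ with $s\ge\sigma_2^2$. Put $Y'=Y_2+V$ and $Z'=Z_2+V$, where $V$ is independent white Gaussian noise of variance $s-\sigma_2^2$. Extending the genie of [1], let
$$\tilde Z=\Big(Z_r-\frac{h_{2r}}{h_{21}}Z_1,\ \ Z'-\frac{h_{22}}{h_{21}}Z_1\Big).$$

The triple $(\bar m,\tilde Z^n,Y_1^n)$ determines $(Y_r^n,Y'^n)$, by induction on time. Indeed, $Y_r^{k-1}$ gives $X_r(k)$, so $Y_1(k)$ gives $h_{21}X_2(k)+Z_1(k)$. Together with $\tilde Z(k)$, this gives $Y_r(k)$ and $Y'(k)$. Hence
$$I(m_2;Y'^n|\bar m)\le I(m_2;Y_1^n|\bar m,\tilde Z^n)\le h(Y_1^n|\bar m)-n\,h(Z_1|\tilde Z).$$
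The last step again conditions on the earlier noises.

By (2), the density of $(Z_r,Z_1,Z')$ is proportional to
$$\exp\Big(-\frac12\Big[z_r^2+\frac{(z_1-\rho_1z_r)^2}{\sigma_1^2}+\frac{(z'-\rho_2z_r)^2}{s}\Big]\Big).$$
Given $\tilde Z$, this vector lies on a line with direction $(h_{2r},h_{21},h_{22})/h_{21}$, parametrized by $Z_1$. Thus $\operatorname{Var}(Z_1|\tilde Z)=1/\Lambda(s)$, and
$$\tfrac1nI(m_2;Y'^n|\bar m)\le\Delta+\tfrac12\log\Lambda(s).\tag{8}$$
For $s=\sigma_2^2$ we have $Y'=Y_2$. Fano's inequality, (7) and (8) then give (5).

For (6), take $s=\sigma_1^2+\sigma_2^2$. Since $h(Y_2^n|\bar m)\le h(Y'^n|\bar m)$,
$$n(R_2-\epsilon_n)\le I(m_2;Y'^n|\bar m)+h(Y'^n|m)-\tfrac n2\log2\pi e.$$
Write
$$h(Y'^n|m)=h(Y_1^n|m)+h(Y'^n|Y_1^n,m)-h(Y_1^n|Y'^n,m).$$
The three entropies on the right are bounded as follows.

- The first is at most $n\Delta+\frac n2\log2\pi e$.
- The relay's signal cancels in $Y'-\kappa Y_1$, so the second is at most $n\,h(Z'-\kappa Z_1)$. The variance of $Z'-\kappa Z_1$ is at most $\sigma_1^2+(1+|\kappa|)^2$.
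- The third is at least $h(Y_1^n|m,Z_r^n,Z'^n)=\frac n2\log(2\pi e\sigma_1^2)$.

Combining these with (8),
$$R_2-\epsilon_n\le2\Delta+\tfrac12\log\Lambda(\sigma_1^2+\sigma_2^2)+C\big((1+|\kappa|)^2/\sigma_1^2\big).$$
Adding twice (7) gives (6). ∎

**Corollary 1.** *$\mathcal D\subset\bar{\mathcal D}$, where $\bar{\mathcal D}$ is the set of $d\in[0,1]^K$ such that, for all $i\ne j$,*
$$d_i+d_j\le1+\max\{\theta_i,\theta_j\},\qquad2d_i+d_j\le2+2\theta_i.\tag{9}$$

## V. An Achievable Scheme

We first define an algebraic channel. We then show that its linear codes can be run on the IC-FDR.

### A. The level channel

Let $F\subset\mathbb R$ be the field generated over $\mathbb Q$ by the gains. Fix integers $q\ge1$, $t\ge0$ and $t_1,\dots,t_K\in\{0,\dots,t\}$. The *level channel* has $q+t$ levels, each carrying one element of $F$ per use. Superscripts on level signals denote levels.

On the *upper* levels $\ell\le q$,
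$$y_j^\ell=\sum_ih_{ij}x_i^\ell+h_{rj}x_r^\ell,\qquad y_r^\ell=\sum_ih_{ir}x_i^\ell.\tag{10}$$
On the *lower* levels $\ell>q$,
$$y_j^\ell=\sum_ig_{ij}x_i^\ell+h_{rj}x_r^\ell+v^\ell,\qquad y_r^\ell=v^\ell,\tag{11}$$
where $v^\ell$ is an arbitrary disturbance sequence. The relay sees every level. Receiver $j$ sees the levels $\ell\le q+t_j$.

For each level we may also choose an automorphism $\tau_\ell$ of $F$, and replace every coefficient on that level by its image under $\tau_\ell$. Nontrivial automorphisms are used only in Section VII.

In a *level code* of length $T$, source $j$ sends linear functions of its $n_j$ data symbols in $F$. The relay sends linear functions of its strictly earlier observations. Receiver $j$ must recover its symbols for all values of the data and of the disturbances.

### B. Transfer to the Gaussian channel

We need finite alphabets that grow very little under the operations of a code.

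**Lemma 3.** *Given finitely many linear forms over $F$ and $\epsilon>0$, there are finite sets $\{0,1\}\subset\mathcal A_0\subset\mathcal A_1\subset\mathcal A_2\subset\mathcal A_3\subset F$ such that:*

1. *$\mathcal A_p-\mathcal A_p\subset\mathcal A_{p+1}$ for $p=0,1,2$;*
2. *each form maps arguments in $\mathcal A_1$ into $\mathcal A_2$;*
3. *$|\mathcal A_3|\le|\mathcal A_0|^{1+\epsilon}$.*

*Proof.* Let $\Gamma$ be the set of coefficients of the forms, and let the integer $Q\ge2$ be at least the number of variables. Consider the integer polynomials in the elements of $\Gamma$ whose degree is at most $n$ and whose absolute coefficients sum to at most $Q^n$. Let $\mathcal W_n$ be the set of their values.

These sets are nested. Differences and the given forms map $\mathcal W_n$ into $\mathcal W_{n+1}$. Moreover,
$$\log3\le\log|\mathcal W_n|\le(n+1)^{|\Gamma|}\log(2Q^n+1).$$
The right side grows polynomially in $n$. Hence $\log|\mathcal W_{n+3}|\le(1+\epsilon)\log|\mathcal W_n|$ for some $n$. Take $\mathcal A_p=\mathcal W_{n+p}$. ∎

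**Theorem 2.** *Let $t_j\le q\theta_j$ for all $j$. If a level code of length $T$ delivers $n_j$ symbols to each receiver $j$, then $(n_1,\dots,n_K)/(qT)\in\mathcal D$.*

*Proof.* Every input and output of the code, including the outputs on unseen levels, is a linear form in the data and the disturbances. Apply Lemma 3 to these forms with a fixed $\epsilon\in(0,\frac12)$. The resulting alphabets do not depend on $P$, which is taken large throughout. Put
$$B=P^{1/(2q)},\qquad\lambda_\ell=\tfrac12B^{q+1-\ell},\qquad N=\Big\lfloor\frac{(1-\epsilon)\log B}{\log|\mathcal A_3|}\Big\rfloor.$$
Since $(1-\epsilon)/(1+\epsilon)>1-2\epsilon$, we have $|\mathcal A_0|^N\ge B^{1-2\epsilon}$.

We run $N$ copies of the code in parallel, with independent data symbols uniform on $\mathcal A_0$. Bold letters denote vectors over these copies.

*Step 1: Modulation.* Let $a_{\min}$ and $a_{\max}$ be the least and greatest modulus of a nonzero element of $\bigcup_\ell\tau_\ell^{-1}(\mathcal A_3)$. For $\xi\in[0,1]^N$, define $\varphi_\ell:F^N\to\mathbb R$ by
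$$\varphi_\ell(\mathbf w)=\frac1{Na_{\max}}\sum_{p=1}^N\xi_p\,\tau_\ell^{-1}(w_p).$$
This map is additive, and
$$h\,\varphi_\ell(\mathbf w)=\varphi_\ell\big(\tau_\ell(h)\mathbf w\big)\qquad\text{for all }h\in F.\tag{12}$$

Let $\xi$ be uniform and let $\mathbf w\in\mathcal A_3^N$ be nonzero. Conditioning on all coordinates of $\xi$ except one with $w_p\ne0$ gives
$$\Pr\big(|\varphi_\ell(\mathbf w)|<B^{-1+\epsilon/2}\big)\le2N\frac{a_{\max}}{a_{\min}}B^{-1+\epsilon/2}.$$
There are at most $(q+t)B^{1-\epsilon}$ pairs $(\ell,\mathbf w)$, and $N=O(\log B)$. By the union bound, we can fix $\xi$ such that
$$B^{-1+\epsilon/2}\le|\varphi_\ell(\mathbf w)|\le1\quad\text{for all }\ell\text{ and all nonzero }\mathbf w\in\mathcal A_3^N.\tag{13}$$

Consider the sums $\sum_{\ell\le L}\lambda_\ell\varphi_\ell(\mathbf w^\ell)$ with $\mathbf w^\ell\in\mathcal A_2^N$. Suppose that two choices first differ on level $\ell$. By (13), that level contributes at least $B^{\epsilon/2}\lambda_{\ell+1}$ to the difference, and the later levels contribute at most $2\lambda_{\ell+1}$. Distinct choices therefore give sums at distance at least
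$$(B^{\epsilon/2}-2)\,\lambda_{L+1}.\tag{14}$$

A node whose level inputs are $\mathbf x^\ell\in\mathcal A_2^N$ transmits
$$X=\sum_{\ell\le q+t}\lambda_\ell\varphi_\ell(\mathbf x^\ell).$$
Then $|X|\le\sqrt P$. Write $X=X^++X^-$ for the upper and lower parts of this sum, so that $|X^-|\le1$.

*Step 2: The quantizer.* Let $\delta=\lambda_{q+t+1}=\frac12B^{-t}$ and
$$\mathcal S=\Big\{\sum_{\ell>q}\lambda_\ell\varphi_\ell(\mathbf w^\ell):\mathbf w^\ell\in\mathcal A_0^N\Big\}\subset[-1,1].$$
By (14), $\mathcal S$ has at least $B^{(1-2\epsilon)t}$ points, and they are at least $\delta$ apart.

Choose a maximal set $\Omega\subset[-B^\epsilon,B^\epsilon]$ such that the sums $\omega+s$, over distinct pairs $(\omega,s)\in\Omega\times\mathcal S$, are at least $\delta$ apart. Counting these sums gives $|\Omega||\mathcal S|\le1+(2B^\epsilon+2)/\delta$, and so
$$|\Omega|\le9B^{(2t+1)\epsilon}.$$

By maximality, every $U\in[-B^\epsilon,B^\epsilon]$ satisfies $|U+s-\omega-s'|<\delta$ for some $s,s'\in\mathcal S$ and $\omega\in\Omega$. Since $\varphi_\ell$ is additive, we can fix for each such $U$ a representation
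$$U=\omega+\sum_{\ell>q}\lambda_\ell\varphi_\ell(\mathbf v^\ell)+\eta,\qquad\mathbf v^\ell\in\mathcal A_1^N,\quad|\eta|<\delta.\tag{15}$$

*Step 3: The relay.* Let $\mathcal E$ be the event that, at all $T$ times and for all $j$,
$$|Z_r|\le B^{\epsilon/4},\qquad|Z_j-Z_r|\le B^{-t_j+\epsilon/4}.$$
We have $\operatorname{Var}(Z_j-Z_r)=2(1-\rho_j)\le2\sigma_j^2\le B^{-2t_j+o(1)}$. Hence $\Pr(\mathcal E)\to1$.

By (12), the relay receives
$$Y_r=\sum_{\ell\le q}\lambda_\ell\varphi_\ell(\mathbf y_r^\ell)+U,\qquad U=Z_r+\sum_ih_{ir}X_i^-.$$
On $\mathcal E$ we have $|U|=O(B^{\epsilon/4})$. By (14) with $L=q$, nearest-point detection gives all the upper $\mathbf y_r^\ell$, and hence gives $U$ exactly.

The relay then applies (15), treats the $\mathbf v^\ell$ as its lower observations, and follows the level code. If its estimate of $U$ is out of range, or a computed input is outside $\mathcal A_2^N$, it stays silent for the rest of the block. In that case the remaining values of $\omega$ are set to a fixed element of $\Omega$. The power constraint thus always holds. By Lemma 3, neither failure occurs on $\mathcal E$.

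*Step 4: The receivers.* Substituting $Z_j=U-\sum_ih_{ir}X_i^-+(Z_j-Z_r)$ in (1) gives
$$Y_j=\sum_ih_{ij}X_i^++\sum_ig_{ij}X_i^-+h_{rj}X_r+U+(Z_j-Z_r).$$
On $\mathcal E$, equations (12) and (15) turn this into
$$Y_j-\omega=\sum_{\ell\le q+t}\lambda_\ell\varphi_\ell(\mathbf y_j^\ell)+\eta+(Z_j-Z_r),$$
where the $\mathbf y_j^\ell\in\mathcal A_2^N$ are exactly the outputs of the level channel.

The levels beyond $L=q+t_j$ and the last two terms add up to $O(B^{\epsilon/4}\lambda_{L+1})$. By (14), the pair $(Y_j,\omega)$ determines $\mathbf y_j^\ell$ for all $\ell\le L$. So on $\mathcal E$, the pair $(Y_j^T,\omega^T)$ determines the data $\mathbf u_j$ of user $j$. The disturbances depend on the data, but this is harmless because the code works for every disturbance sequence.

The receiver does not know $\omega^T$. This costs at most $T\log|\Omega|$ bits, so Fano's inequality gives
$$I(\mathbf u_j;Y_j^T)\ge(1-o(1))\,n_j(1-2\epsilon)\log B-1-T\log|\Omega|.$$

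The relay restarts in every block, so the blocks form a memoryless interference channel. Independent random outer codes, with interference treated as noise, achieve $R_j=I(\mathbf u_j;Y_j^T)/T$ for all $j$. Since $\frac12\log P=q\log B$, we obtain
$$d_j\ge\frac{(1-2\epsilon)n_j}{qT}-\frac{(2t+1)\epsilon}q.$$
Letting $\epsilon\to0$ completes the proof. ∎

The codes below carry *streams*. A stream is a data polynomial in $D$ of degree less than $T-T_0$, where the constant $T_0$ covers all delays. As $T\to\infty$, each stream contributes $1/q$ to its user's GDoF. Codes on disjoint sets of levels can be run together. An otherwise unused upper level carries one stream for any one user.

## VI. The Two-User IC-FDR

### A. General gains

Assume that
$$h_{r1}\ne h_{r2},\qquad h_{ij}\ne h_{ir},\qquad h_{i1}h_{r2}\ne h_{i2}h_{r1}\qquad(i,j\in\{1,2\}).\tag{16}$$
No Diophantine condition is imposed. The numerical example of Section III satisfies (16).

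**Theorem 3.** *If $K=2$ and (16) holds, then $\mathcal D=\bar{\mathcal D}$ for all $\theta_1,\theta_2\in[0,\infty]$. In particular,*
$$d_\Sigma=\min\Big\{2,\ 1+\max\{\theta_1,\theta_2\},\ \tfrac32+\min\{\theta_1,\theta_2\}\Big\}.$$

*Proof.* By symmetry, let $\theta_1\le\theta_2$. We use two level codes, both based on the following observation.

Suppose that a code uses $p$ levels, and that the receivers between them form $p$ combinations of their own outputs in which all disturbances cancel. The vector of these combinations is $H_1x_1+H_2x_2$, where $x_i$ lists the inputs of source $i$ and $H_i$ is a $p\times p$ matrix over $F[D]$.

Let source $i$ send $x_i=\operatorname{adj}(H_i)u_i$. The vector $u_i$ has a stream in each position belonging to receiver $i$, and zeros elsewhere. The combinations then equal
$$\det(H_1)u_1+\det(H_2)u_2.$$
If both determinants are nonzero, each receiver obtains one stream for each of its combinations. Relay inputs not specified below are zero.

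*Code 1.* Use two upper levels $a,b$ and a lower level $f$ seen by receiver 2. The relay sends
$$x_r^b=Dv^f,\qquad x_r^a=x_r^b+Dy_r^a.$$
The combinations are
$$y_1^a-y_1^b,\qquad y_2^a-y_2^b,\qquad y_2^b-h_{r2}Dy_2^f.$$
They are free of $v^f$, and
$$H_i=\begin{pmatrix}h_{i1}+h_{ir}h_{r1}D&-h_{i1}&0\\h_{i2}+h_{ir}h_{r2}D&-h_{i2}&0\\0&h_{i2}&-h_{r2}g_{i2}D\end{pmatrix}.$$
The leading $2\times2$ block has determinant $h_{ir}(h_{i1}h_{r2}-h_{i2}h_{r1})D$. Hence $\det H_i\ne0$ by (16), and the code delivers $(1,2)$ streams.

*Code 2.* Use two upper levels $a,b$, a lower level $e$ seen by both receivers, and a lower level $f$ seen by receiver 2. The relay now also transmits on a lower level:
$$x_r^e=Dv^f,\qquad x_r^b=D(v^e+h_{r1}x_r^e),\qquad x_r^a=x_r^b+Dy_r^a.$$
The disturbance in $y_j^b-h_{rj}Dy_j^e$ is $h_{rj}(h_{r1}-h_{rj})D^2v^f$, which vanishes for $j=1$. With $\mu=h_{r2}(h_{r1}-h_{r2})$, the combinations
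$$y_1^a-y_1^b,\quad y_2^a-y_2^b,\quad y_1^b-h_{r1}Dy_1^e,\quad y_2^b-h_{r2}Dy_2^e-\mu D^2y_2^f$$
are therefore free of disturbances. Here
$$H_i=\begin{pmatrix}h_{i1}+h_{ir}h_{r1}D&-h_{i1}&0&0\\h_{i2}+h_{ir}h_{r2}D&-h_{i2}&0&0\\0&h_{i1}&-h_{r1}g_{i1}D&0\\0&h_{i2}&-h_{r2}g_{i2}D&-\mu g_{i2}D^2\end{pmatrix}.$$
This matrix is block triangular, and it is nonsingular by (16). The code delivers $(2,2)$ streams.

*Combining the codes.* Let $d\in\bar{\mathcal D}$ and $w=d_1+d_2-1$. If $w\le0$, time sharing achieves $d$. Otherwise put
$$\beta=\min\{w,1-d_1\},\qquad\alpha=\frac{w-\beta}2=\frac{\max\{0,\,2d_1+d_2-2\}}2.$$
By (9), $\alpha\le\theta_1$ and $\beta+2\alpha=w\le\theta_2$.

Run $\lfloor\beta q\rfloor$ copies of Code 1 and $\lfloor\alpha q\rfloor$ copies of Code 2. Take
$$t_1=\lfloor\alpha q\rfloor,\qquad t=t_2=\lfloor\beta q\rfloor+2\lfloor\alpha q\rfloor,$$
and let the first $t_1$ lower levels serve as the levels $e$. Then $t_j\le q\theta_j$, as Theorem 2 requires.

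As $q\to\infty$, these codes occupy a fraction $w+\beta$ of the upper levels and deliver the GDoF pair $(w,w+\beta)$. The remaining fraction is
$$1-w-\beta=(1-d_2)+(1-d_1-\beta),$$
and both terms are nonnegative. Give the first part to user 1 and the second to user 2. The total is $(d_1,d_2)$, so $d\in\mathcal D$.

Corollary 1 gives the reverse inclusion. Maximizing $d_1+d_2$ over $\bar{\mathcal D}$ gives the formula for $d_\Sigma$. ∎

**Corollary 2.** *For $K=2$, a fixed covariance and gains satisfying (16), the sum DoF is $1$, $3/2$ or $2$, according as none, one or both of $\rho_1,\rho_2$ equal $1$.*

### B. The symmetric IC-FDR

Now let $h_{11}=h_{22}=h_d$, $h_{12}=h_{21}=h_c$, $h_{1r}=h_{2r}=h_{sr}$ and $h_{r1}=h_{r2}=h_r$. Let $\rho_1=\rho_2$, with exponent $\theta$. This channel violates (16), but a simpler code suffices.

**Corollary 3.** *If $h_d\ne h_c$, the symmetric IC-FDR has*
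$$\mathcal D=\{d\in[0,1]^2:d_1+d_2\le1+\theta\}.$$

*Proof.* Use an upper level $a$ and a lower level $e$ seen by both receivers. The relay sends $x_r^a=Dv^e$, and receiver $j$ forms $y_j^a-h_rDy_j^e$. Row $j$ of $H_i$ is $(h_{ij},\,-h_rg_{ij}D)$, so
$$\det H_i=\pm h_rh_{sr}(h_d-h_c)D\ne0.$$
The code thus delivers $(1,1)$ streams.

For a point with $w=d_1+d_2-1\in(0,\theta]$, use this code on a fraction $w$ of the upper levels. Give the fractions $d_1-w$ and $d_2-w$ to the individual users. Points with $w\le0$ are achieved by time sharing, and the converse is Corollary 1. ∎

The condition $h_d\neq h_c$ is needed. If $h_d=h_c$, the two receivers are statistically identical and $d_\Sigma=1$.

## VII. The $K$-User IC-FDR

In this section the gains are algebraically independent over $\mathbb Q$, which holds for almost all gains. Put $\bar\theta_j=\min\{\theta_j,1\}$.

**Theorem 4.** *For algebraically independent gains and arbitrary exponents, the point $d^*$ with $d_j^*=(1+\bar\theta_j)/2$ belongs to $\mathcal D$.*

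*Proof.* The field $F$ is a rational function field in the gains. Let $\delta_{ij}$ be the Kronecker delta. Given $c_\ell\in\{0,1\}$, let $\tau_\ell$ fix every $h_{ir}$ and $h_{rj}$, and set
$$\tau_\ell(h_{ij})=\begin{cases}h_{ij}+c_\ell\delta_{ij}h_{rj},&\ell\le q,\\ h_{ir}+h_{ij}/h_{rj}+c_\ell\delta_{ij},&\ell>q.\end{cases}$$
These are invertible affine substitutions over the field generated by the fixed gains. Hence they define automorphisms of $F$.

Keep the relay silent on the lower levels, and put $L_j(x)=\sum_i(h_{ij}/h_{rj})x_i$. The level channel becomes
$$
\begin{aligned}
y_j^\ell/h_{rj}&=L_j(x^\ell)+c_\ell x_j^\ell+x_r^\ell,&&\ell\le q,\\
y_j^\ell&=L_j(x^\ell)+c_\ell x_j^\ell+v^\ell,&&\ell>q.
\end{aligned}
$$
Thus the interference has the same form on every level.

Take upper levels $a,b$ and lower levels $e,f$, with $c_a=c_e=1$ and $c_b=c_f=0$. Source $i$ has streams $u_i$ and $u_i'$, and the nodes send
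$$x_i^a=x_i^b=Du_i,\qquad x_i^e=u_i',\qquad x_i^f=u_i-u_i',$$
$$x_r^a=x_r^b=D(v^e+v^f).$$
Then
$$\frac{y_j^a-y_j^b}{h_{rj}}=Du_j,\qquad D(y_j^e+y_j^f)-\frac{y_j^b}{h_{rj}}=Du_j'.$$
Every user obtains one stream. A user whose receiver sees $e$ and $f$ obtains a second, and the other users set $u_j'=0$.

Now let $t=q$ be even, and let $t_j$ be the largest even integer not exceeding $q\bar\theta_j$. For each $p\le q/2$, run this code on the $p$th pair of upper levels and the $p$th pair of lower levels. User $j$ obtains $(q+t_j)/2$ streams. Apply Theorem 2 and let $q\to\infty$. ∎

**Corollary 4.** *For algebraically independent gains and any fixed noise covariance, $\mathcal D=\bar{\mathcal D}$. If exactly $M$ receivers have $\rho_j=1$, then*
$$d_\Sigma=\frac{K+M}2.$$

*Proof.* Here $d_j^*=1$ if $\rho_j=1$, and $d_j^*=1/2$ otherwise. Let $d\in\bar{\mathcal D}$. If $d\le d^*$ coordinatewise, then $d\in\mathcal D$.

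Otherwise some user $i$ has $\theta_i=0$ and $d_i>1/2$. For $j\ne i$, (9) gives $d_j\le1-d_i$ if $\rho_j<1$, and $d_j\le2-2d_i$ if $\rho_j=1$. With $\mathbf e_i$ the $i$th unit vector, it follows that
$$d\le(2d_i-1)\mathbf e_i+(2-2d_i)d^*.$$
So $d$ is achieved by time sharing. In both cases the sum of $d$ is at most that of $d^*$, which is $(K+M)/2\ge1$. ∎

## VIII. Gap Analysis

### A. $K$ users with arbitrary exponents

**Corollary 5.** *For algebraically independent gains,*
$$0\le d_\Sigma-\frac12\sum_{j=1}^K(1+\bar\theta_j)\le\frac{\max_j\bar\theta_j-\min_j\bar\theta_j}2\le\frac12.$$
*In particular, if all $\theta_j=\theta$, then $d_\Sigma=\frac K2\min\{2,1+\theta\}$.*

*Proof.* The lower bound is Theorem 4. For the upper bound, order the users so that $\bar\theta_1\le\dots\le\bar\theta_K$. Corollary 1 gives $d_j+d_{j+1}\le1+\bar\theta_{j+1}$ for $j<K$, and $d_K+d_1\le1+\bar\theta_K$. Add these $K$ inequalities and divide by two. ∎

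### B. Two users with fixed, imperfect correlation

For fixed $\rho_1,\rho_2<1$, the bound (5) has the same slope as (4) but a different constant. The next theorem shows that the growth of this constant is correct to first order, however large $P$ is.

**Theorem 5.** *Let $K=2$, let (16) hold, and let $\sigma=\min\{\sigma_1,\sigma_2\}>0$. Then, as $\sigma\to0$,*
$$C_\Sigma=\frac12\log P+(1+o(1))\log\frac1\sigma,$$
*uniformly over all $P\ge\sigma^{-4}$ and all values of $\max\{\sigma_1,\sigma_2\}$.*

*Proof.* By (5), $C_\Sigma\le\frac12\log P+\log(1/\sigma)+O(1)$, with a constant that depends only on the gains.

For the lower bound, assume by symmetry that $\sigma=\sigma_2$, and put $P_0=\sigma^{-4}$. Apply the construction of Theorem 2 to Code 1 at power $P_0$, with $q=2$, $t_1=0$ and $t=t_2=1$. Then $B=1/\sigma$. For any $\epsilon'>0$, a suitable choice of $T$ and $\epsilon$ gives, for all small $\sigma$, a sum-rate of at least
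$$(3-\epsilon')\log B=\tfrac12\log P_0+(1-\epsilon')\log(1/\sigma).$$
This is uniform in $\sigma_1$, since the construction uses only $\operatorname{Var}(Z_1-Z_r)\le2$.

It remains to use the power $P-P_0$. Interleave the blocks of the outer code into $T$ long frames, so that frame $k$ contains the $k$th symbol of every block. The relay then needs its observations from a frame only after that frame has ended. Over the random outer codes, the samples that a node receives within one frame are i.i.d. with second moment $O(P_0)$.

On each frame, source 1 superimposes a fresh, independent Gaussian codeword of power $P-P_0$. At the end of the frame, the relay and both receivers decode this codeword, treating everything else as noise, and subtract it. Gaussian noise is the worst additive noise for a Gaussian input. Hence this succeeds at any rate below $C(c(P-P_0)/P_0)$, where $c\in(0,1]$ depends only on the gains.

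The original scheme then runs unchanged. The added rate is
$$C\big(c(P-P_0)/P_0\big)\ge\tfrac12\log(P/P_0)+\tfrac12\log c.$$
Adding the two rates and letting $\epsilon'\to0$ proves the theorem. ∎

## IX. Conclusion

The bound $\frac12\log P+O(1)$ of [1] extends to every fixed Gaussian noise covariance in which neither receiver's noise is fully correlated with the relay's. For gains satisfying (16), it extends no further: one such receiver raises the sum DoF to $3/2$, and two raise it to $2$. Theorem 3 gives the exact transition between these values. For $K$ users and almost all gains, each such receiver adds half a degree of freedom.

The multilevel schemes are asymptotic and assume exact knowledge of the gains. A constant-gap approximation at intermediate correlations remains open, as does the full GDoF region for $K\ge3$ with general exponents.
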